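# MINIMIZING THE PRODUCT OF TWO POSITIVE FUNCTIONS OVER A FINITE SET: A PROOF BY CANCELLATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen Duc Nghia, Do Duy Chinh and Pham Canh Duong showed that the product of two positive functions $f,g$ on a finite set can be minimized by minimizing $f+tg$ for all $t\ge 0$. A proof is given in which $t$ is chosen so that two terms of the optimality inequality cancel. It uses neither the inequality of arithmetic and geometric means nor the quasiconcavity of the product. Their algorithm for positive separable convex functions over a general supermatroid is then justified from the definitions, after the removal of one test which can lose the optimum when ties occur.

## 1. Introduction

A product $fg$ of positive functions can have local minima which are not global, even if both factors are convex. A standard remedy is to minimize the sums $f+tg$ instead; see [2, 3] for continuous problems. The main theorem of Nguyen Duc Nghia, Do Duy Chinh and Pham Canh Duong [1, Theorem 1] justifies this over any finite set. From it they derive an algorithm for separable convex functions over a general supermatroid.

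The earlier proofs known to us all rest on a nonlinear fact about the product. The proof in [1] uses the identity $\min_{t>0}(a+tb)/\sqrt t=2\sqrt{ab}$ and exchanges two minimizations, a device also found in [2]. Other treatments use concavity or quasiconcavity, through a supporting line [4, 5] or through the convex hull of the points $(f(x),g(x))$ [6, Section 1.3].

The proof given here needs no such fact. Suppose that $x$ minimizes $f+tg$, and that $y$ is a competitor with $f(y)=t\,g(x)$. Then two terms of

$$f(x)+t\,g(x)\le f(y)+t\,g(y)$$

cancel, and what remains is $f(x)g(x)\le f(y)g(y)$. A suitable pair $(x,t)$ is found by taking the first parameter interval on which $t\,g(x)$ reaches $f(y)$. We know of no earlier use of this choice for the theorem, and it is the only proof idea that we claim as new.

Section 2 contains the whole proof of the main theorem and compares it with the shortest earlier argument. The other two sections concern the algorithm. Section 3 proves the optimality criterion which [1] quotes from [7]. Section 4 proves the algorithm correct after a small repair, and shows that a repair is necessary. No proof below depends on a cited result.

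## 2. Reduction of the product to a parametric sum over an arbitrary finite set

Let $D$ be a nonempty finite set, and let $f,g$ be positive real functions on $D$. We compare the problem

$$\min\{f(x)g(x)\ :\ x\in D\} \tag{1}$$

with the problems $P(t)$, for real $t\ge0$:

$$\min\{F_t(x)\ :\ x\in D\},\qquad F_t=f+tg. \tag{2}$$

An interval $[a,+\infty]$ of parameters always means $[a,+\infty)$.

THEOREM 1. *Let $0=t_0<t_1<\dots<t_N<t_{N+1}=+\infty$. For $i=1,\dots,N+1$, let $x^i$ solve $P(t)$ for all $t\in[t_{i-1},t_i]$. Then*

$$\min_{1\le i\le N+1} f(x^i)g(x^i)=\min_{y\in D}f(y)g(y).$$

PROOF. Put $g_i=g(x^i)$. For $i\le N$, the affine function $t\mapsto F_t(x^i)-F_t(x^{i+1})$ is nonpositive at $t_{i-1}$ and zero at $t_i$, so its slope $g_i-g_{i+1}$ is nonnegative.

Given $y\in D$, take the first $i$ with $f(y)\le t_ig_i$. It exists because $t_{N+1}=+\infty$. If $i>1$, then $f(y)>t_{i-1}g_{i-1}\ge t_{i-1}g_i$. Hence $t=f(y)/g_i$ lies in $[t_{i-1},t_i]$, as it plainly does also when $i=1$. Therefore

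$$f(x^i)+t\,g_i\le f(y)+t\,g(y).$$

Cancel $t\,g_i=f(y)$ and multiply by $g_i$. This gives $f(x^i)g(x^i)\le f(y)g(y)$. ∎

When $t_1,\dots,t_N$ are the breaking points of the optimal value of (2), this is exactly Theorem 1 of [1].

REMARK 1. The shortest earlier argument known to us is the supporting line argument, specialized to the product. One takes $t=f(y)/g(y)$ and a solution $x$ of $P(t)$, and writes

$$4t\,f(x)g(x)\le F_t(x)^2\le F_t(y)^2=4t\,f(y)g(y).$$

The first step is the inequality of the means. The proof above eliminates that step, at the price of the sentence about slopes. Against this argument, the gain is in the tools required and not in the number of lines: only affine functions of $t$ are compared. Cancellation works because of the product rule for differences,

$$f(y)g(y)-f(x)g(x)=g(x)\,[f(y)-f(x)]+f(y)\,[g(y)-g(x)].$$

At $t=f(y)/g(x)$ the right side equals $g(x)\,[F_t(y)-F_t(x)]$. So at this parameter, comparing the sums is equivalent to comparing the products, and no estimate is needed.

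## 3. The optimality criterion for a separable convex function over a general supermatroid

We keep the definitions of [1]. For $x,y\in Z^n$ put

$$r(x,y)=\frac12\Big(\sum_{j=1}^n|y_j-x_j|+\Big|\sum_{j=1}^n(y_j-x_j)\Big|\Big).$$

The vectors $s$ with $r(0,s)=1$ are $\pm e_i$ and $e_i-e_j$ $(i\ne j)$, where the $e_i$ are the unit vectors. For $x\in D\subset Z^n$ write

$$\mathrm{fes}(x,D)=\{s\ :\ r(0,s)=1,\ x+s\in D\},\qquad \Delta^sh(x)=h(x+s)-h(x).$$

A nonempty finite set $D\subset Z^n$ is a *general supermatroid* if any $x\in D$ can be joined to any $y\in D$ by a path in $D$ with exactly $r(x,y)$ steps, all of whose step vectors belong to $\mathrm{fes}(x,D)$.

A function $h(x)=\sum_j h_j(x_j)$ is *separable convex* if each $h_j$ has nondecreasing differences on an integer interval containing the $j$-th coordinates of the points of $D$.

The following criterion is known [7]; see also [8, Proposition 3.7]. We include the usual argument for completeness.

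LEMMA 1. *Let $D$ be a general supermatroid, $h$ a separable convex function and $x\in D$. If $\Delta^sh(x)\ge0$ for all $s\in\mathrm{fes}(x,D)$, then $x$ minimizes $h$ over $D$.*

PROOF. Given $y\in D$, write $y-x=s^1+\dots+s^m$ with $m=r(x,y)$ and $s^i\in\mathrm{fes}(x,D)$. The $n+1$ triangle inequalities

$$|y_j-x_j|\le\sum_i|s^i_j|\quad(1\le j\le n),\qquad \Big|\sum_j(y_j-x_j)\Big|\le\sum_i\Big|\sum_js^i_j\Big|$$

add up to $2m\le 2m$, so each is an equality. Thus, for each $j$, exactly $|y_j-x_j|$ of the numbers $s^i_j\in\{0,\pm1\}$ are nonzero, and these all equal $\sigma_j=\mathrm{sign}(y_j-x_j)$. By convexity,

$$h_j(y_j)-h_j(x_j)\ge|y_j-x_j|\,[h_j(x_j+\sigma_j)-h_j(x_j)]=\sum_i[h_j(x_j+s^i_j)-h_j(x_j)].$$

Summing over $j$ gives $h(y)-h(x)\ge\sum_i\Delta^{s^i}h(x)\ge0$. ∎

## 4. The algorithm for the product of two positive separable convex functions. The case of ties

As in [1], put

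$$\mathrm{fes}_-(x,D)=\{s\in\mathrm{fes}(x,D)\ :\ \Delta^sg(x)<0\},\qquad t(s,x)=-\frac{\Delta^sf(x)}{\Delta^sg(x)}.$$

The following is Algorithm 2 of [1], with the product evaluated at every visited point.

ALGORITHM 1.

*Initialization.* Take a minimizer $x^1$ of $f$ over $D$. Put $t_0=0$ and $k=1$.

*k-iteration:*

1. If $\mathrm{fes}_-(x^k,D)$ is empty, put $t_k=+\infty$, return a point $x^*$ of least product among $x^1,\dots,x^k$, and stop.
2. Otherwise choose $s^+\in\mathrm{fes}_-(x^k,D)$ minimizing $t(s,x^k)$. Put $t_k=t(s^+,x^k)$ and $x^{k+1}=x^k+s^+$, and pass to the $(k+1)$-iteration.

THEOREM 2. *Let $D$ be a general supermatroid, and let $f,g$ be separable convex and positive on $D$. Then Algorithm 1 stops, and $x^*$ solves problem (1).*

PROOF. Each move decreases $g$ and $D$ is finite, so the algorithm stops.

Suppose that $x^k$ solves $P(t_{k-1})$ with $t_{k-1}\ge0$, as is true for $k=1$. Then the inequalities

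$$\Delta^sf(x^k)+t\,\Delta^sg(x^k)\ge0,\qquad s\in\mathrm{fes}(x^k,D), \tag{3}$$

hold at $t=t_{k-1}$. Those with $\Delta^sg(x^k)\ge0$ remain true as $t$ increases. Each of the others holds exactly when $t\le t(s,x^k)$. Hence $t_k\ge t_{k-1}$, and (3) holds throughout $[t_{k-1},t_k]$. Since $F_t$ is separable convex for $t\ge 0$, Lemma 1 shows that $x^k$ solves $P(t)$ on this interval. If $t_k<+\infty$, then $F_{t_k}(x^{k+1})=F_{t_k}(x^k)$, so $x^{k+1}$ solves $P(t_k)$ and the induction continues.

Now discard the intervals which consist of a single point, and apply Theorem 1 to the rest. ∎

REMARK 2. The induction is the part of [1, Theorem 2] that concerns increasing $t$. The rule for choosing $s^+$ is that of the parametric simplex method; it is studied for general adjacency relations in [9].

REMARK 3. Algorithm 2 of [1] differs from the version above by two tests. The first admits only directions with $t(s,x^k)\ge t_{k-1}$. By the proof above it excludes nothing, so both versions visit the same points.

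The second evaluates the product at $x^{k+1}$ only if $t_k\ne t_{k-1}$. When $t_0<t_1<t_2<\cdots$, this also excludes nothing, and Theorem 2 covers the algorithm as printed. In the presence of ties the test can discard the optimum. Take

$$D=\{0,1,2\}\subset Z,\qquad f(x)=2+x,\qquad g(x)=3-x.$$

The visited points are $0,1,2$, with products $6,6,4$, and $t_1=t_2=1$. The printed algorithm skips the last comparison and returns a point of product $6$. Thus the correctness theorem in Section 4 of [1] fails as literally stated. With the second test deleted, it holds under its original hypotheses by Theorem 2. The main theorem, Theorem 1 of [1], needs no correction.
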